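\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{case}{Case}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Tauberian theorem]{A sharp real Tauberian theorem for the Laplace transform of light-tailed laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ have a density equivalent to $e^{-g}$ in the upper tail, where $g$ is convex with conjugate $G$, and $t^2G''(t)$ varies regularly with index $\alpha>0$. Let $Y$ be any random variable whose moment generating function equals that of $X$ up to a relative error $O(e^{-\omega(t)})$ for real $t\to\infty$. Here $\omega\to\infty$ varies regularly and $\omega(t)/(t^2G''(t))$ has a limit in $[0,\infty]$. For $\alpha\le2$, which covers Gaussian and lighter tails, we find the exact rate at which the two tails are forced to be equivalent. No Tauberian condition on $Y$ is needed. For $\alpha>2$, apart from one critical rate, the error either forces the two laws to coincide or allows inequivalent tails. Below the critical rate we obtain the best bound for the logarithm of the tail ratio, with its exact constant, and we describe all possible local limits of the law of $Y$.
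\end{abstract}
\maketitle

\section{Introduction}

Consider a real random variable $X$ with density $p$, and suppose that
\[
\Phi(t):=\E[e^{tX}]
\]
is finite for all $t\ge0$. If $p$ behaves like $e^{-g}$ in the upper tail, for a sufficiently regular convex function $g$ with convex conjugate $G$, then
\begin{equation}\label{abel}
\Phi(t)\sim\sqrt{2\pi G''(t)}\,e^{G(t)},\qquad t\to\infty .
\end{equation}
This is the sharp Abelian theorem of Biret, Broniatowski and Cao \cite{BBC}; see also Balkema, Kl\"uppelberg and Resnick \cite{BKR}.

Often it is the transform that is known and the tail that is wanted. Let $Y$ be a second random variable, whose moment generating function $\Phi_Y$ is close to $\Phi$ for large real $t$. The Tauberian theorems of Kasahara and de Bruijn (\cite{Kas}, \cite[Section 4.12]{BGT}) recover only the logarithm of $P(Y>x)$. The theorems which recover the tail or the density itself assume either bounds for the transform off the real axis \cite{Ing,FY} or a shape condition on the unknown law \cite{BKS}.

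This paper determines what can be deduced from real values of the transform alone, with no assumption on the law of $Y$. The reference density $p$ is subject to a regular variation condition, which holds in both cases treated in \cite{BBC}.

The answer changes at the Gaussian exponent. Take for instance $P(X>x)=e^{-x^k}$ with $k>1$, and suppose that $\Phi_Y-\Phi$ is bounded on $[0,\infty)$. If $k\ge2$, then $P(Y>x)\sim P(X>x)$. This remains true if $|\Phi_Y-\Phi|\le\Phi^{o(1)}$, and it can fail if the difference is $O(\Phi^\kappa)$, however small $\kappa>0$ is. If $1<k<2$, the limit points of $P(Y>x)/P(X>x)$ lie between
\[
\frac{\delta}{e^{\delta}-1}\quad\text{and}\quad\frac{\delta}{1-e^{-\delta}},
\qquad\text{where }\delta=2\pi\cot\frac{\pi(k-1)}{2},
\]
and for some $Y$ both bounds are attained.

The reason is that an error estimate on the real axis determines the Esscher transform of $Y$ up to an explicit critical frequency. Above this frequency, positivity is the only constraint on the local limits. The same argument yields very large deviation probabilities for sums of independent copies of $Y$, uniformly in the number of summands. Such probabilities were one of the motivations of \cite{BBC}.

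\section{Notation and hypotheses}

We write $RV(\rho)$ for the class of functions regularly varying at $+\infty$ with index $\rho$, and $\hat\phi(\xi):=\int e^{-i\xi y}\phi(y)dy$. The letter $C$ stands for positive constants, and $f_1\asymp f_2$ means $f_1/C\le f_2\le Cf_1$.

Let $x^+\le\infty$ be the upper end point of $X$. We assume that
\begin{equation}\label{dens}
p(x)=e^{-g(x)}(1+o(1)),\qquad x\uparrow x^+,
\end{equation}
where $g$ is of class $C^2$ on a left neighborhood of $x^+$, $g''>0$, and $h:=g'$ tends to infinity at $x^+$. For large $t$ put
\[
\psi(t):=h^{\leftarrow}(t),\quad G(t):=t\psi(t)-g(\psi(t)),\quad \sigma^2(t):=\psi'(t),\quad N(t):=t^2\sigma^2(t).
\]
Thus $G'=\psi$ and $G''=\sigma^2$. The regularity assumption is
\begin{equation}\label{reg}
N\in RV(\alpha)\quad\text{for some }\alpha>0 .
\end{equation}
The regularly varying case of \cite{BBC}, where $h\in RV(\beta)$, corresponds to $\alpha=1+1/\beta$. The rapidly varying case corresponds to $\alpha=1$. For $\alpha<1$ the end point $x^+$ is finite, as in de Bruijn's theorem.

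The real random variable $Y$ is arbitrary, except that $\Phi_Y(t):=\E[e^{tY}]$ satisfies
\begin{equation}\label{rem}
\Phi_Y(t)=\Phi(t)\bigl(1+O(e^{-\omega(t)})\bigr),\qquad t\to+\infty .
\end{equation}
Here $\omega$ is positive and continuous on $[0,\infty)$, regularly varying, and
\begin{equation}\label{om}
\omega(t)\to\infty,\qquad \omega(t)/N(t)\to c\in[0,\infty].
\end{equation}
Hypotheses (\ref{dens}), (\ref{reg}) and (\ref{om}) are in force throughout.

Define
\[
H(\lambda):=\frac1\alpha\int_0^{\arctan\lambda}\sin(\alpha\theta)\cos^{\alpha-2}\theta\,d\theta
=\frac{1-\Re(1+i\lambda)^{1-\alpha}}{\alpha(\alpha-1)},
\]
where the last expression is read as $\frac12\log(1+\lambda^2)$ if $\alpha=1$. Let $\lambda^*:=\infty$ for $\alpha\le2$ and $\lambda^*:=\tan(\pi/\alpha)$ for $\alpha>2$. Then $H$ is an increasing bijection of $(0,\lambda^*)$ onto $(0,c^*)$, with
\[
c^*:=\begin{cases}
\infty&\text{if }0<\alpha\le1,\\[2pt]
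\dfrac1{\alpha(\alpha-1)}&\text{if }1<\alpha\le2,\\[8pt]
\dfrac{1+\cos^\alpha(\pi/\alpha)}{\alpha(\alpha-1)}&\text{if }\alpha>2 .
\end{cases}
\]
For $c<c^*$ we define the \emph{critical frequency} $\Lambda(t)$ in two cases.

\begin{case}\label{C1}
\textbf{Strong remainders.} Here $0<c<c^*$. Let $\lambda\in(0,\lambda^*)$ solve $H(\lambda)=c$, and put $\Lambda(t):=\lambda t$.
\end{case}

\begin{case}\label{C2}
\textbf{Weak remainders.} Here $c=0$, as for any relative error $O(t^{-a})$ with $a>0$. Put $\Lambda(t):=\sqrt{2\omega(t)}/\sigma(t)$, so that $\Lambda(t)=o(t)$.
\end{case}

In both cases $\Lambda$ is regularly varying, and
\begin{equation}\label{Lam}
\Lambda(t)=O(t),\qquad \sigma^2(t)\Lambda^2(t)\asymp\omega(t)\to\infty .
\end{equation}

\begin{example}
\textbf{Weibull and normal densities.} For $\alpha>1$, Karamata's theorem and (\ref{abel}) give $\log\Phi\sim N/(\alpha(\alpha-1))$. Hence $\Phi_Y=\Phi+O(\Phi^\kappa)$, $\kappa<1$, is (\ref{rem}) with $c=(1-\kappa)/(\alpha(\alpha-1))$. The equation for $\lambda$ becomes
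\[
\Re(1+i\lambda)^{1-\alpha}=\kappa .
\]
A Weibull law with shape $k>1$ has $\alpha=k/(k-1)$. For $k<2$ and $\kappa=0$ we get $\lambda=\tan(\pi(k-1)/2)$. For the normal law and $0<\kappa<1$ we get $\lambda=\sqrt{(1-\kappa)/\kappa}$.
\end{example}

\begin{example}
\textbf{A rapidly varying density.} If $p(x)$ is proportional to $\exp(-e^{x-1})$ on $\R_+$, then $N(t)=t$. A relative error $O(e^{-ct})$ gives $\lambda=\sqrt{e^{2c}-1}$.
\end{example}

\begin{example}
\textbf{Small deviations.} If $-X$ is positive stable with $\Phi(t)=e^{-\sqrt t}$, then $N(t)\sim\sqrt t/4$. A relative error $O(e^{-a\sqrt t})$ gives $\lambda=2(1+a)\sqrt{a(2+a)}$.
\end{example}

\section{A Tauberian-type theorem}

Denote the tail ratio by
\[
R(x):=\frac{P(Y>x)}{P(X>x)},\qquad x<x^+ .
\]

\begin{theorem}\label{T1}
\begin{enumerate}
\item[(i)] If $\alpha\le2$ and $c\ge c^*$, then every $Y$ satisfying (\ref{rem}) has
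\[
P(Y>x)\sim P(X>x)\sim e^{-g(x)}/h(x),\qquad x\uparrow x^+ .
\]
\item[(ii)] If $c<c^*$, then some $Y$ satisfies (\ref{rem}) while $R(x)$ does not tend to $1$.
\item[(iii)] If $\alpha>1$ and $c>c^*$, then (\ref{rem}) implies that $Y$ has the law of $X$.
\end{enumerate}
\end{theorem}

For $\alpha\le2$ the condition $c\ge c^*$ is therefore necessary and sufficient for (\ref{rem}) to imply tail equivalence. It amounts to $|\Phi_Y-\Phi|\le\Phi^{o(1)}$ when $1<\alpha\le2$, and to $\omega/N\to\infty$ when $\alpha\le1$. Below the critical rate the loss can be computed exactly.

\begin{theorem}\label{T2}
Let $Y$ satisfy (\ref{rem}). In Case \ref{C1}, with $\delta:=2\pi/\lambda$,
\begin{equation}\label{b1}
\frac{\delta}{e^\delta-1}\le\liminf_{x\uparrow x^+}R(x)\le\limsup_{x\uparrow x^+}R(x)\le\frac{\delta}{1-e^{-\delta}},
\end{equation}
and for some such $Y$ both outer inequalities are equalities. In Case \ref{C2}, with $\delta(t):=2\pi t/\Lambda(t)=\pi\sqrt{2N(t)/\omega(t)}$,
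\begin{equation}\label{b2}
e^{-(1+o(1))\delta(t)}\le R(\psi(t))\le(1+o(1))\,\delta(t),\qquad t\to\infty,
\end{equation}
and for some such $Y$ one has $\liminf_{t\to\infty}\delta(t)^{-1}\log R(\psi(t))=-1$.
\end{theorem}

For example, $\E[e^{tY}]=e^{t^2/2}(1+O(t^{-a}))$ with $a>0$ implies
\[
\limsup_{x\to\infty}\frac{\sqrt{\log x}}{x}\,\Bigl|\log P(Y>x)+\frac{x^2}2\Bigr|\le\pi\sqrt{\frac2a},
\]
and the constant cannot be lowered.

Theorem \ref{T2} comes from a description of the law of $Y$ on the scale $1/\Lambda(t)$. Define a measure $\nu_t$ on $\R$ by
\[
\int\phi\,d\nu_t:=\Lambda(t)e^{-G(t)}\,\E\bigl[e^{tY}\phi\bigl(\Lambda(t)(Y-\psi(t))\bigr)\bigr].
\]
This is a magnified Esscher transform of $Y$, normalized so that it tends to Lebesgue measure when $Y=X$. Let $\mathcal M$ be the set of positive measures $\nu$ such that $\sup_a\nu([a,a+1])<\infty$ and the distributional Fourier transform of $\nu(dy)-dy$ vanishes on $(-1,1)$.

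\begin{theorem}\label{T3}
Let $c<c^*$. If $Y$ satisfies (\ref{rem}), then the measures $\nu_t$, $t$ large, are vaguely relatively compact, and all their limit points as $t\to\infty$ belong to $\mathcal M$. Conversely, there is a single $Y$, with a density, which satisfies (\ref{rem}) and for which every element of $\mathcal M$ is a limit point.
\end{theorem}

\begin{remark}
The closest earlier results are the strong Tauberian theorems of Feigin and Yashchin \cite{FY}, who require a domination of the characteristic functions of the Esscher transforms, and of Balkema, Kl\"uppelberg and Stadtm\"uller \cite{BKS}, who require a condition of log-concavity type. On the logarithmic scale, the case $\alpha=1$ is treated in \cite{GHS}. Real remainder theorems for transforms of polynomial growth are classical work of Avakumovi\'c, Freud, Korevaar and Ganelius, and orders of magnitude are also known for many convolution kernels; see \cite{Gan} and \cite[Chapter VII]{Kor}. The recent quantified theorems of Debruyne \cite{Deb1,Deb2} start from hypotheses on the transform off the real axis. We know of no earlier determination of the threshold for tail equivalence in Theorem \ref{T1}, or of the critical frequency.
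\end{remark}

\begin{remark}
Several ingredients are borrowed. Once the frequency is known, the constants in (\ref{b1}) are those of the finite form of the Wiener--Ikehara theorem due to Graham and Vaaler \cite{GV}; Nakagawa \cite{Nak} applied their method to exponential tails. Oscillating counterexamples to real Tauberian theorems of exponential type go back to Avakumovi\'c and Karamata \cite{AK}. Ours are built with H\"ormander's $L^2$ estimate, since $g$ need not be analytic. Part (iii) of Theorem \ref{T1} reflects classical properties of the Phragm\'en--Lindel\"of indicator \cite[Chapter I]{Lev}.
\end{remark}

We now turn to sums. Let $S_n$ be the sum of $n$ independent copies of $Y$. Put $m_Y:=(\log\Phi_Y)'$, $s_Y^2:=(\log\Phi_Y)''$ and
\[
R_n(t):=\sqrt{2\pi n}\;t\,s_Y(t)\,e^{ntm_Y(t)}\,\Phi_Y(t)^{-n}\,P\bigl(S_n>nm_Y(t)\bigr).
\]
This is the ratio of the tail of $S_n$ to its Esscher approximation.

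\begin{theorem}\label{T4}
Let $Y$ satisfy (\ref{rem}). If $\alpha\le2$ and $c\ge c^*$, then $R_n(t)\to1$ as $t\to\infty$, uniformly in $n\ge1$. In Case \ref{C1}, uniformly in $n\ge1$,
\[
\frac{\delta}{e^\delta-1}+o(1)\le R_n(t)\le\frac{\delta}{1-e^{-\delta}}+o(1).
\]
\end{theorem}

\begin{remark}
Approximations of this kind are known for log-concave and nearly log-concave densities \cite{Jen,BBC2}. Theorem \ref{T4} does not assume that $Y$ has a density.
\end{remark}

\begin{remark}
Tails cannot be replaced by densities in Theorem \ref{T1}(i). If $X$ is standard normal and $Y$ has density $p(x)(1+\sin x^3)$, then moving the path in $\int e^{tx+ix^3}p(x)dx$ to $\Im x=\sqrt t$ gives $|\Phi_Y(t)-\Phi(t)|\le e^{Ct^{3/2}}$ for large $t$.

One case is left undecided. For $\alpha>2$ and $c=c^*$, the bounds (\ref{b1}) hold with $\lambda=\lambda^*$, by letting $c$ increase to $c^*$. We do not determine for which $\omega$ they are then attained.
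\end{remark}

The direct statements rest on Lemmas \ref{L1} to \ref{L3}. Lemmas \ref{L4} to \ref{L6} provide the extremal law.

\section{Appendix: Proofs}

The uniform convergence theorem for regularly varying functions is used without mention. We also quote two results.

\smallskip
\noindent\emph{Extremal functions} \cite{GV}. For $a,\ell>0$ there are continuous integrable functions $\phi^\pm$, with Fourier transforms supported in $[-2\pi/\ell,2\pi/\ell]$, such that
\begin{equation}\label{GV}
\phi^-(y)\le e^{-ay}\mathbf 1_{y>0}\le\phi^+(y),\qquad
\int\phi^-=\frac{\ell}{e^{a\ell}-1},\qquad\int\phi^+=\frac{\ell}{1-e^{-a\ell}} .
\end{equation}

\noindent\emph{H\"ormander's estimate} \cite[Lemma 4.4.1]{Hor}. Let $\Omega\in C^2(\mathbb C)$ be real with $\Delta\Omega>0$. The equation $\bar\partial v=f$ has a solution with
\begin{equation}\label{Ho}
\iint|v|^2e^{-\Omega}\le8\iint\frac{|f|^2e^{-\Omega}}{\Delta\Omega}
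\end{equation}
whenever the right side is finite. The solution of least norm is linear in $f$, and it is smooth if $f$ is.

\smallskip
We begin with the Abelian estimates, which are essentially those of \cite{BKR,BBC}. Fix $x_0<x^+$ such that $g''>0$ and $\frac12\le pe^g\le2$ on $[x_0,x^+)$.

\begin{lemma}\label{L1}
As $t\to\infty$, the function
\[
p_t(v):=e^{tx-G(t)}p(x)\mathbf 1_{x\ge x_0},\qquad x=\psi(t)+\sigma(t)v,
\]
is bounded by $Ce^{-|v|}$ and converges locally uniformly to $e^{-v^2/2}$. The quantity $e^{-G(t)}\E[e^{tX};X<x_0]$ is exponentially small. Moreover (\ref{abel}) holds, and
\begin{equation}\label{tail}
P(X>\psi(t))\sim e^{-g(\psi(t))}/t .
\end{equation}
\end{lemma}

\begin{proof}
Put $D(x,t):=g(x)+G(t)-tx\ge0$. Then
\begin{equation}\label{D}
D(\psi(u),t)=G(t)-G(u)-\psi(u)(t-u)=\int_t^u(s-t)\sigma^2(s)\,ds .
\end{equation}
Let $u=t+v/\sigma(t)$ with $v$ bounded. Since $t\sigma(t)\to\infty$, we have $\sigma(s)\sim\sigma(t)$ between $t$ and $u$. Hence $\psi(u)=\psi(t)+\sigma(t)(v+o(1))$ and $D(\psi(u),t)=v^2/2+o(1)$, which gives the convergence. By convexity, $D(\psi(t)+\sigma(t)v,t)\ge|v|$ for $|v|\ge3$, which gives the bound. For fixed $x'\in(x_0,x^+)$ we have $e^{tx_0-G(t)}\le e^{g(x')-t(x'-x_0)}$. Dominated convergence now yields (\ref{abel}). Finally,
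\[
P(X>\psi(t))=\frac{e^{-g(\psi(t))}}t\int_0^\infty e^{-y}\,p_t\Bigl(\frac y{t\sigma(t)}\Bigr)dy,
\]
and the integral tends to $1$.
\end{proof}

The next step uses a barrier. For $0<\theta_0<\arctan\lambda^*$ define, on the sector $0\le\theta\le\theta_0$,
\begin{equation}\label{bar}
b(re^{i\theta}):=\frac{r^\alpha}\alpha\int_\theta^{\theta_0}\sin(\alpha(\theta'-\theta))\cos^{\alpha-2}\theta'\,d\theta' .
\end{equation}
Differentiation gives $\Delta b=(\Re z)^{\alpha-2}$. Since $\alpha\theta_0<\pi$, the function $b$ is positive for $\theta<\theta_0$. It vanishes with its gradient on the ray $\theta=\theta_0$, and $b(r)=H(\tan\theta_0)r^\alpha$ for $r>0$.

Put $F:=\Phi_Y-\Phi$. Under (\ref{rem}) this function is holomorphic for $\Re z>0$ and continuous for $\Re z\ge0$. Also $|F(\bar z)|=|F(z)|\le3\Phi(\Re z)$ when $\Re z$ is large.

\begin{lemma}\label{L2}
Let $c<c^*$ and assume (\ref{rem}). For each $\varepsilon\in(0,1)$ there is $\eta>0$ such that, for large $t$,
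\[
|F(t+i\xi)|\le\Phi(t)e^{-\eta\omega(t)},\qquad|\xi|\le(1-\varepsilon)\Lambda(t).
\]
\end{lemma}

\begin{proof}
\textit{Case 1.} Take $\theta_0=\arctan\lambda$ in (\ref{bar}), and let $\gamma''(x)=x^{\alpha-2}$, $\gamma(1)=\gamma'(1)=0$. The function
\begin{equation}\label{ut}
u_t(z):=\frac{\log|F(tz)/\Phi(t)|-t\psi(t)(\Re z-1)}{N(t)}
\end{equation}
is subharmonic for $\Re z>0$. By (\ref{abel}) and (\ref{reg}), locally uniformly in $x>0$,
\[
\frac{\log(\Phi(tx)/\Phi(t))-t\psi(t)(x-1)}{N(t)}\to\gamma(x).
\]
Therefore, locally uniformly,
\begin{equation}\label{ub}
u_t(z)\le\gamma(\Re z)+o(1),\qquad u_t(x)\le\gamma(x)-cx^\alpha+o(1)\quad(x>0).
\end{equation}
As $b(z)-\gamma(\Re z)$ is harmonic, $v_t:=u_t-\gamma(\Re z)+b$ is subharmonic in the sector. On the part $1/T\le r\le T$, it is at most $o(1)$ on both rays and at most $Cr^\alpha+o(1)$ everywhere, with $C$ independent of $T$. Choose $a\in(\alpha,\pi/\theta_0)$. The maximum principle gives, on this part,
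\[
v_t(re^{i\theta})\le CT^{-\alpha}+CT^{\alpha-a}r^a\,\frac{\cos(a(\theta-\theta_0/2))}{\cos(a\theta_0/2)}+o(1).
\]
Letting $t\to\infty$ and then $T\to\infty$, we obtain $v_t\le o(1)$ uniformly on compact subsets of the closed sector deprived of $0$. On the segment from $1$ to $1+i(1-\varepsilon)\lambda$, the function $b$ has a positive minimum and $u_t\le-b+o(1)$. This is the claim, since $\omega\sim cN$.

\textit{Case 2.} On the strip $0\le\Im z\le1$ consider
\[
v_t(z):=\frac{\log|F(t+\Lambda(t)z)/\Phi(t)|-\Lambda(t)\psi(t)\Re z}{\omega(t)}-(\Re z)^2+(1-\Im z)^2 .
\]
For fixed $T$ and large $t$ it is subharmonic on the rectangle $|\Re z|\le T$. Since $\Lambda=o(t)$ and $\sigma^2\Lambda^2=2\omega$, formula (\ref{abel}) shows that $v_t\le(1-\Im z)^2+o(1)$ there. By (\ref{rem}), $v_t\le o(1)$ on the lower side. The maximum principle gives
\[
v_t(z)\le2\cosh(\Re z)\cos(\Im z)/\cosh T+o(1).
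\]
Take $\Re z=0$ and $\Im z\le1-\varepsilon$, and let $T$ be large.
\end{proof}

Let $\mathcal B$ be the class of continuous integrable functions whose Fourier transform has compact support in $(-1,1)$.

\begin{lemma}\label{L3}
Let $c<c^*$ and assume (\ref{rem}). Then $\int\phi\,d\nu_t\to\int\phi\,dy$ for all $\phi\in\mathcal B$, and $\sup_a\nu_t([a,a+1])\le C$ for large $t$.
\end{lemma}

\begin{proof}
Let $\nu_t^X$ be the measure $\nu_t$ for $Y=X$. By Lemma \ref{L1}, up to a measure of mass $o(1)$ it has the density $p_t(y/(\sigma(t)\Lambda(t)))$, which is bounded and tends to $1$. So both claims hold for $\nu_t^X$. For $\phi\in\mathcal B$, Fourier inversion and Lemma \ref{L2} give
\begin{align*}
\Bigl|\int\phi\,d(\nu_t-\nu_t^X)\Bigr|&\le\frac{\Lambda(t)e^{-G(t)}}{2\pi}\int|\hat\phi(\xi)|\,|F(t+i\Lambda(t)\xi)|\,d\xi\\
&\le C\sigma(t)\Lambda(t)e^{-\eta\omega(t)} .
\end{align*}
By (\ref{Lam}) this tends to $0$, uniformly over the translates of $\phi$. For the second claim, take $\phi\ge0$ with $\phi\ge1$ on $[0,1]$.
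\end{proof}

We now prepare the construction of the extremal law, assuming $c<c^*$. By the smooth variation theorem \cite[Theorem 1.8.2]{BGT}, a function in $RV(\rho)$ is equivalent to a smooth $f$ with $tf'/f\to\rho$ and $t^2f''/f\to\rho(\rho-1)$. Let $\omega_1\sim\omega$ and $\Lambda_1\sim\Lambda$ be such functions, with $\Lambda_1(t)=\lambda t$ for large $t$ in Case \ref{C1}. Extend $\Lambda_1$ to a smooth positive function on $\R$, constant on $(-\infty,0]$. Then $\Lambda_1'$ is bounded.

Fix $t_0>0$ with $\psi(t_0)>x_0$. Keep $G$ unchanged on $[t_0,\infty)$ and continue it to a $C^2$ function on $\R$ such that $G''>0$, $G''(t)=|t|^{-3/2}$ near $-\infty$, and $x_1:=G'(-\infty)>x_0$. We still write $\psi=G'$ and $\sigma^2=G''$, so that $\psi$ maps $\R$ onto $(x_1,x^+)$. Put $I_t:=[t-1/\sigma(t),t+1/\sigma(t)]$. Since $|t|\sigma(t)\to\infty$ at both ends of the line,
\begin{equation}\label{It}
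\sigma(u)\asymp\sigma(t),\qquad0\le G(u)-G(t)-\psi(t)(u-t)\le C\qquad(t\in\R,\ u\in I_t).
\end{equation}
We also have
\begin{equation}\label{low}
e^{G(u)-u\psi(t)}\le Cp(\psi(t))\qquad(t\in\R,\ u\in I_t).
\end{equation}
Indeed, by (\ref{It}) it suffices to take $u=t$. For $t\ge t_0$ this follows from the choice of $x_0$. For $t<t_0$ the left side is at most $e^{G(0)}$, while $p$ is bounded below on $[x_1,\psi(t_0)]$.

In the next two lemmas the complex variable is $z=t+i\xi$.

\begin{lemma}\label{L4}
For each $\varepsilon>0$ there are $\eta>0$ and a smooth function $W\ge0$ on $\mathbb C$ such that
\begin{enumerate}
\item[(a)] $W(z)=0$ for $|\xi|\ge(1+\varepsilon)\Lambda_1(t)$;
\item[(b)] $\Delta W(z)\le(1-\eta)\sigma^2(t)$ for all $z$;
\item[(c)] for large $u$, $W\ge\omega(u)$ on the disc $|z-u|\le1/\sigma(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $B$ smooth with compact support, let $W_0(z):=\omega_1(t)B(\xi/\Lambda_1(t))$. Differentiation shows that, as $t\to\infty$ and uniformly in $v=\xi/\Lambda_1(t)$,
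\begin{equation}\label{W0}
\Delta W_0=\sigma^2(t)(\mathcal LB(v)+o(1)),\quad\partial_tW_0=O(t\sigma^2(t)),\quad W_0=O(t^2\sigma^2(t)),
\end{equation}
where $\mathcal LB:=B''/2$ in Case \ref{C2}, and in Case \ref{C1}
\[
\mathcal LB:=c\bigl[(v^2+\lambda^{-2})B''-2(\alpha-1)vB'+\alpha(\alpha-1)B\bigr].
\]

In Case \ref{C2} let $B_0(v):=(1+\varepsilon/2-|v|)_+^2$. In Case \ref{C1} choose $\theta_0$ in (\ref{bar}) with $\lambda<\tan\theta_0<\min((1+\varepsilon)\lambda,\lambda^*)$. Let $B_0(v):=b(1+i\lambda|v|)/c$ for $\lambda|v|\le\tan\theta_0$, and $B_0(v):=0$ otherwise. In both cases $B_0$ is even and nonnegative, has compact support in $(-1-\varepsilon,1+\varepsilon)$, and satisfies $B_0(0)>1$. Away from $0$ it is $C^1$ and piecewise $C^2$, with $\mathcal LB_0$ equal to $1$ or $0$. The corner at $0$ is concave. In Case \ref{C1} this is because
\[
\frac c\lambda B_0'(0+)=-\int_0^{\theta_0}\cos(\alpha\theta)\cos^{\alpha-2}\theta\,d\theta=-\cos^{\alpha-1}\theta_0\,\frac{\sin((\alpha-1)\theta_0)}{\alpha-1}<0,
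\]
the last fraction being $\theta_0$ if $\alpha=1$.

Thus $B_0''\le\Gamma$ in the sense of distributions, where $\Gamma$ is the function obtained by solving $\mathcal LB_0=1$ for the second derivative. It is continuous, because $vB_0'$ is. If $B$ is a mollification of $B_0$ whose width tends to $0$, then $B\to B_0$ and $vB'\to vB_0'$ uniformly, and $B''\le\Gamma+o(1)$ on compact sets. Hence $\mathcal LB\le1+o(1)$. After multiplication by a constant slightly less than $1$, we get a smooth $B\ge0$, supported in $(-1-\varepsilon,1+\varepsilon)$, with $B(0)>1$ and $\mathcal LB\le1-2\eta$ for some $\eta\in(0,\frac12)$.

Let $\zeta$ be smooth, $0\le\zeta\le1$, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Put $W:=\zeta(\log t/\log t_1)W_0$ for $t>t_1$, and $W:=0$ otherwise. By (\ref{W0}) the derivatives of the cutoff contribute $O(\sigma^2(t)/\log t_1)$ to $\Delta W$, so (b) holds for large $t_1$. Property (a) is clear, and (c) follows from $B(0)>1$ and (\ref{Lam}).
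\end{proof}

Fix $\varepsilon>0$. Let $j$ be a Schwartz function such that $\hat j$ is even, $0\le\hat j\le1$, $\hat j(\xi)=1$ for $|\xi|\le1+\varepsilon$, and $\hat j(\xi)=0$ for $|\xi|\ge1+2\varepsilon$. Write $Kr:=j*r$. Let $\mathcal E_a$ be the space of bounded real Borel functions vanishing outside $[-a,a]$, with the supremum norm $\|\cdot\|$. For a function $r$ of the local variable $y$, put
\[
r^\tau(x):=r\bigl(\Lambda(\tau)(x-\psi(\tau))\bigr).
\]
The following lemma is the main step. It shows that the high frequency part $r-Kr$ of a local perturbation can be slightly corrected so that its effect on $\Phi$ is within the allowed error at every $t\ge0$.

\begin{lemma}\label{L5}
Fix $a>0$. For large $\tau$ there is a linear map $K_\tau$ from $\mathcal E_a$ to the bounded real Borel functions, and there are numbers $\varepsilon_\tau\to0$, such that for $\|r\|\le1$:
\begin{enumerate}
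\item[(a)] $\|K_\tau r-Kr\|\le\varepsilon_\tau$, and $(K_\tau r)^\tau(x)\to0$ as $x\uparrow x^+$;
\item[(b)] $\int(r-K_\tau r)^\tau p\,dx=0$, and for all $t\ge0$
\[
\Bigl|\int e^{tx}(r-K_\tau r)^\tau(x)\,p(x)\,dx\Bigr|\le\varepsilon_\tau\Phi(t)e^{-\omega(t)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Constants do not depend on $\tau$ or $r$. Put $\mu:=\sigma(\tau)\Lambda(\tau)$, which tends to infinity, and $w=w(t):=\sigma(\tau)|t-\tau|$.

\textit{Step 1: Two preliminary bounds.} There is $M>0$ such that, if $f$ is one of the functions $\sigma$, $\Lambda_1$, $1+|t|$, then
\begin{equation}\label{temp}
\frac{f(t)}{f(\tau)}+\frac{f(\tau)}{f(t)}\le C(1+w)^M,\qquad t\in\R .
\end{equation}
Indeed, the left side is bounded for $\tau/2\le t\le2\tau$. For other $t$ it is at most a power of $\tau+|t|$, whereas $Cw\ge\tau^{\alpha/4}(1+|t|/\tau)\ge(\tau+|t|)^{\min(1,\alpha/4)}$.

If $|x-\psi(\tau)|\le a/\Lambda(\tau)$, then $x=\psi(u)$ with $u-\tau=o(1/\sigma(\tau))$. By (\ref{D}) the convex function $t\mapsto D(x,t)$ is nonnegative, vanishes at $u$, and tends to $9/2$ where $w=3$. It is therefore at least $w-3$, so that
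\begin{equation}\label{loc}
e^{tx}p(x)\le Ce^{G(t)-w},\qquad t\in\R,\quad|x-\psi(\tau)|\le a/\Lambda(\tau).
\end{equation}
The entire function $L(z):=\int e^{zx}r^\tau(x)p(x)dx$ thus satisfies $|L(z)|\le Ce^{G(t)-w}/\Lambda(\tau)$.

\textit{Step 2: Removing the high frequencies from $L$.} Let $W$ and $\eta$ be given by Lemma \ref{L4}, and put
\[
\Omega(z):=2G(t)-2W(z)-M\log\Bigl(1+\frac{w^2}{A^2}\Bigr)-2\log\Bigl(1+\frac{|z-\tau|^2}{\Lambda(\tau)^2}\Bigr).
\]
The Laplacian of the first logarithm is at most $2\sigma^2(\tau)A^{-2}\mathbf 1_{w\le A}$. That of the second is at most $4/(\Lambda(\tau)^2+(t-\tau)^2)$, which is $o(\sigma^2(t))$ uniformly in $t$. For $\tau/2\le t\le2\tau$ this follows from $\mu\to\infty$, and for other $t$ from $\inf_t(\tau^2+t^2)\sigma^2(t)\to\infty$. We can therefore fix $A$ so that $\Delta\Omega\ge\eta\sigma^2(t)$ for all large $\tau$.

Let $\chi(z):=\hat j(\xi/\Lambda_1(t))$ and $f:=L\,\bar\partial\chi/z$. At points where $\bar\partial\chi\ne0$,
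\[
W=0,\qquad|\xi|\asymp\Lambda_1(t),\qquad|\bar\partial\chi|\le C/\Lambda_1(t),\qquad C|z|\ge1+|t| .
\]
So $f$ is smooth. Integrating first in $\xi$ and using Step 1, we get
\[
\tau^2\iint\frac{|f|^2e^{-\Omega}}{\Delta\Omega}\le\frac C{\Lambda(\tau)^3\sigma^2(\tau)}\int_\R(1+w)^Ce^{-2w}dt\le\frac C{\mu^3}.
\]
Let $v$ be the solution of least norm in (\ref{Ho}), and put $U:=zv$. Then $U(0)=0$, and $V:=\chi L-U$ is entire. By (\ref{Lam}), $|z|^2\le C\tau^2(1+|z-\tau|^2/\Lambda(\tau)^2)$. Hence
\begin{equation}\label{J}
J:=\iint|U|^2e^{2W-2G(t)}(1+w)^{2M}\Bigl(1+\frac{\xi^2}{\Lambda(\tau)^2}\Bigr)dt\,d\xi\le\frac C{\mu^3}.
\end{equation}

\textit{Step 3: Inversion.} By (\ref{J}), $V$ is integrable on every vertical strip of finite width. By the mean value inequality, it is integrable on vertical lines and tends to $0$ at infinity in such strips. Cauchy's theorem then shows that
\[
q(x):=\frac1{2\pi}\int V(u+i\xi)e^{-(u+i\xi)x}d\xi
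\]
does not depend on $u\in\R$.

Let $J_t$ be the part of $J$ coming from the strip $\Re z\in I_t$. By (\ref{It}) and (\ref{temp}), $(1+w(u))^{-2M}\le C\sigma(\tau)/\sigma(t)$ for $u\in I_t$. The Cauchy--Schwarz inequality gives
\[
\sigma(t)\int_{I_t}e^{-G(u)}\int|U(u+i\xi)|\,d\xi\,du\le C(\mu J_t)^{1/2}.
\]
So for each real $t$ there is $u\in I_t$ such that, for all $x$,
\begin{equation}\label{q}
\begin{split}
q(x)={}&\int\Lambda_1(u)\,j\bigl(\Lambda_1(u)(x-x')\bigr)e^{u(x'-x)}r^\tau(x')p(x')\,dx'\\
&+O\bigl((\mu J_t)^{1/2}e^{G(u)-ux}\bigr).
\end{split}
\end{equation}
With (\ref{temp}) and (\ref{loc}) this gives $|q(x)|\le Ce^{G(u)-ux}$. Letting $t\to\pm\infty$, we see that $q=0$ outside $[x_1,x^+]$. Taking $x=\psi(t)$ and using (\ref{low}), we see that $|q|\le Cp$ on $(x_1,x^+)$. Fourier inversion therefore gives $\int e^{tx}q(x)dx=V(t)$ for $t\ge0$. Define $K_\tau r$ by
\[
(K_\tau r)^\tau:=\Re q/p\ \text{ on }(x_1,x^+),\qquad(K_\tau r)^\tau:=0\ \text{ elsewhere}.
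\]

To prove (a), divide (\ref{q}) by $p(x)$, with $x=\psi(t)$. By (\ref{low}) the error term becomes $O((\mu J_t)^{1/2})$. This is $O(1/\mu)$, and it tends to $0$ as $t\to\infty$ with $\tau$ fixed. If $y$ and $y'$ are the local variables of $x$ and $x'$, the main term becomes
\begin{equation}\label{main}
\int_{-a}^a\rho\,j(\rho(y-y'))\,r(y')\,\Theta\,dy',\qquad\rho:=\frac{\Lambda_1(u)}{\Lambda(\tau)},\quad\Theta:=\frac{e^{ux'}p(x')}{e^{ux}p(x)} .
\end{equation}
By (\ref{low}) and (\ref{loc}), $\Theta\le Ce^{-w(u)}$. So by (\ref{temp}) the term (\ref{main}) also tends to $0$ as $t\to\infty$ with $\tau$ fixed. Since $sj(s)$ is bounded, (\ref{main}) is at most $C/|y|$ in absolute value for $|y|\ge2a$, and so is $Kr(y)$. Finally let $\tau\to\infty$ with $y$ bounded. Then $x\in(x_1,x^+)$ and $w(u)\le2$ eventually. Hence $\rho\to1$ and, by Lemma \ref{L1}, $\Theta\to1$ uniformly. Thus (\ref{main}) equals $Kr(y)+o(1)$, and (a) is proved.

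\textit{Step 4: The real axis.} Since $\chi=1$ on $\R$, the integral in (b) equals $\Re U(t)$, which vanishes at $t=0$. There is $t_2$, independent of $\tau$, such that for $t\ge t_2$ we have $\chi=1$ and $W\ge\omega(t)$ on the disc with center $t$ and radius $1/\sigma(t)$. There $U$ is holomorphic. The mean value inequality for $s\mapsto U(s)e^{-\psi(t)(s-t)}$, together with (\ref{It}) and (\ref{abel}), gives
\[
|U(t)|\le C\sigma(t)e^{G(t)-\omega(t)}J^{1/2}\le C\mu^{-3/2}\Phi(t)e^{-\omega(t)} .
\]
For $0\le t\le t_2$, discs of a fixed small radius give $|U(t)|\le CJ^{1/2}$. This proves (b).
\end{proof}

Let $\mathcal P$ be the set of real Schwartz functions $f\ge-1$ such that $\hat f$ vanishes on a neighborhood of $[-1,1]$.

\begin{lemma}\label{L6}
The measures $(1+f)dy$, $f\in\mathcal P$, are vaguely dense in $\mathcal M$. For each $\ell\in(0,2\pi)$, some $f\in\mathcal P$ equals $-1$ on $[0,\ell]$.
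\end{lemma}

\begin{proof}
Let $\nu\in\mathcal M$. Replacing $\nu$ by $\nu((1+\varepsilon)\,\cdot)/(1+\varepsilon)$ widens the spectral gap to $(-1-\varepsilon,1+\varepsilon)$. Mollifying gives a density $1+f_1\ge0$ with the same gap, where $f_1$ and all its derivatives are bounded. Let $\phi\in\mathcal B$ be a Schwartz function with $0\le\phi\le\phi(0)=1$. Then $f_1(y)\phi(\eta y)$ belongs to $\mathcal P$ for small $\eta$. Each of these three changes is arbitrarily small in the vague topology.

For the second claim take $0<\eta<2\pi-\ell$. Let $A$ and $\Xi$ be independent random variables whose densities are smooth, with compact supports in $(-\eta,0)$ and $(1,2\pi/(\ell+\eta))$ respectively. The positive measure
\[
\E\Bigl[\frac{2\pi}\Xi\sum_{k\in\mathbb Z}\delta_{A+2\pi k/\Xi}\Bigr]
\]
gives no mass to $[0,\ell]$. By Poisson's formula it equals $(1+f)dy$, where
\[
\hat f(\xi)=2\pi\,\E[e^{-i\xi A}]\sum_{k\ne0}|k|^{-1}p_\Xi(\xi/k)
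\]
and $p_\Xi$ is the density of $\Xi$. The sum vanishes near $[-1,1]$, and it is bounded together with all its derivatives. The expectation is a Schwartz function. Hence $f\in\mathcal P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The first statement follows from Lemma \ref{L3}, because the uniform bound on $\nu_t([a,a+1])$ allows us to pass to vague limits against Schwartz functions.

For the converse, take a countable subset of $\mathcal P$ which is dense in the sense of Lemma \ref{L6} and which contains, for each integer $k\ge1$, a function equal to $-1$ on $[0,2\pi-1/k]$. List it as a sequence $(f_n)$ in which each element occurs infinitely often. Starting from $Q_0=1$, we construct bounded functions $Q_n$ on $(-\infty,x^+)$ such that
\[
\inf Q_n>0,\qquad Q_n(x)\to1\ \text{ as }x\uparrow x^+,\qquad\int Q_np=1 .
\]

\textit{Step 1: Inserting one profile.} Suppose $Q_{n-1}$ is given. Put $f:=f_n$ and $\eta:=\frac14\inf Q_{n-1}$. Choose $\varepsilon$ in the definition of $K$ so small that $Kf=0$. Choose $a_n\ge n$ such that $|f|\le\eta$ outside $[-a_n,a_n]$, and let $\Pi$ denote multiplication by the indicator of this interval.

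The operator $\Pi K$ is compact on $\mathcal E_{a_n}$. If $r=\Pi Kr$, then $\int r^2=\int rKr$, that is, $\int(1-\hat j)|\hat r|^2=0$. As $\hat r$ is entire, it vanishes, and so $r=\Pi Kr=0$. Hence $I-\Pi K$ is invertible on $\mathcal E_{a_n}$.

For $a>a_n$ put $\tilde f:=f\mathbf 1_{[-a,a]}$. Since $Kf=0$, we have $\|K\tilde f\|\to0$ as $a\to\infty$. Let $K_\tau$ be given by Lemma \ref{L5} on $\mathcal E_a$, and put $\tilde Q(y):=Q_{n-1}(\psi(\tau)+y/\Lambda(\tau))$. For large $\tau$ the equation
\[
r-\Pi K_\tau r=\Pi\bigl(K_\tau\tilde f+e^{-N(\tau)}+1-\tilde Q\bigr)
\]
has a solution $r\in\mathcal E_{a_n}$, and $\limsup_{\tau\to\infty}\|r\|\le C\|K\tilde f\|$ with $C$ independent of $a$. Fix $a$ so large that $\|K_\tau(\tilde f+r)\|\le\eta$ for all large $\tau$, and put
\[
Q_n:=Q_{n-1}+\bigl((I-K_\tau)(\tilde f+r)\bigr)^\tau .
\]
Call $\{x:|x-\psi(\tau)|\le a_n/\Lambda(\tau)\}$ the $n$th window. On it we have exactly
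\begin{equation}\label{win}
Q_n=1+f_n^\tau+e^{-N(\tau)},
\end{equation}
and outside it $|Q_n-Q_{n-1}|\le2\eta$. Together with Lemma \ref{L5}, this shows that $Q_n$ has the required properties.

\textit{Step 2: Passing to the limit.} By Lemma \ref{L5}(a), as $\tau\to\infty$ the difference $Q_n-Q_{n-1}$ stays bounded and tends to $0$ uniformly on $(-\infty,x']$ for each $x'<x^+$. Using also Lemma \ref{L5}(b), we can choose $\tau=\tau_n\ge n$ so large that $|Q_n-Q_{n-1}|\le2^{-n}Q_{n-1}$ on all previous windows, and
\begin{gather*}
\int(1+e^{nx})|Q_n-Q_{n-1}|\,p\,dx\le2^{-n},\\
\Bigl|\int e^{tx}(Q_n-Q_{n-1})\,p\,dx\Bigr|\le2^{-n}\Phi(t)e^{-\omega(t)},\qquad t\ge0 .
\end{gather*}
Then $Q_np$ converges to a probability density $p_Y$, almost everywhere and in $L^1(e^{tx}dx)$ for every $t\ge0$. Moreover $|\Phi_Y-\Phi|\le\Phi e^{-\omega}$ on $[0,\infty)$.

On the $n$th window, $p_Y=(1+o(1))Q_np$ uniformly. By (\ref{win}) and Lemma \ref{L1}, the density of $\nu_{\tau_n}$ is
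\begin{equation}\label{prof}
(1+o(1))\bigl(1+f_n(y)+e^{-N(\tau_n)}\bigr),
\end{equation}
uniformly on compact sets. So each of the listed measures $(1+f_n)dy$ is a limit point of $(\nu_t)$. The set of limit points is closed, and it is therefore all of $\mathcal M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By the definition of $\nu_t$ and (\ref{tail}),
\begin{equation}\label{Rnu}
R(\psi(t))=(1+o(1))\frac t{\Lambda(t)}\int_{(0,\infty)}e^{-ty/\Lambda(t)}\,\nu_t(dy).
\end{equation}
For $\ell>2\pi$ the functions in (\ref{GV}) belong to $\mathcal B$.

\textit{Case 1.} Apply Lemma \ref{L3} to $\phi^\pm$ with $a=1/\lambda$, and let $\ell\downarrow2\pi$. This gives (\ref{b1}). Now let $Y$ be the variable constructed for Theorem \ref{T3}. For $0<y_0<2\pi$, the measure which puts mass $2\pi$ at each point of $y_0+2\pi\mathbb Z$ belongs to $\mathcal M$. Along a sequence on which $\nu_t$ converges to it, (\ref{Rnu}) and the uniform bound of Lemma \ref{L3} give
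\[
R(\psi(t))\to\frac{\delta e^{-y_0/\lambda}}{1-e^{-\delta}} .
\]
Letting $y_0$ tend to $0$ and to $2\pi$ gives the two equalities.

\textit{Case 2.} Here $t/\Lambda(t)\to\infty$. The upper limit of the integral in (\ref{Rnu}) is thus at most $\ell/(1-e^{-a\ell})$ for all $a>0$ and $\ell>2\pi$. So it is at most $2\pi$, which is the upper bound in (\ref{b2}).

For the lower bound let $\ell>2\pi$, $\eta>0$ and
\[
\phi(y):=\sin^2\Bigl(\frac{\pi y}\ell\Bigr)\frac{(y+\eta)(\ell+\eta-y)}{y^2(\ell-y)^2}.
\]
This function is integrable and entire of exponential type $2\pi/\ell$, so it belongs to $\mathcal B$. It is nonpositive outside $(-\eta,\ell+\eta)$. By Poisson's formula, $\int\phi=\ell(\phi(0)+\phi(\ell))>0$. Applying Lemma \ref{L3} to $\phi(\cdot-\eta)$, we get $\liminf\nu_t((0,\ell+2\eta))>0$. Insert this in (\ref{Rnu}) and let $\ell+2\eta\downarrow2\pi$.

Finally, take the variable $Y$ of Theorem \ref{T3} and $\ell=2\pi-1/k$. For infinitely many $n$ we have $f_n=-1$ on $[0,\ell]$. For these $n$, (\ref{prof}), (\ref{Rnu}) and Lemma \ref{L3} give
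\[
R(\psi(\tau_n))\le C\delta(\tau_n)\bigl(e^{-N(\tau_n)}+e^{-\ell\delta(\tau_n)/(2\pi)}\bigr).
\]
Since $\delta(t)\to\infty$ and $\delta(t)=o(N(t))$, the lower limit in the statement is at most $-\ell/(2\pi)$. Let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
In (i), condition (\ref{rem}) holds with $c'N$ in place of $\omega$ for every $c'\in(0,c^*)$. As $c'\uparrow c^*$, we have $\lambda\to\lambda^*=\infty$ and $\delta\to0$. The claim follows from (\ref{b1}) and (\ref{tail}). Part (ii) follows from the equality statements of Theorem \ref{T2}.

In (iii) we may assume that $c$ is finite. We use the classical fact that a bounded holomorphic function in the right half-plane vanishes if it decays faster than every exponential along the real axis. By Karamata's theorem, $t\psi(t)=O(N(t))$ and $\log\Phi\sim N/(\alpha(\alpha-1))$.

If $1<\alpha<2$, then $|F(t)|\le e^{-\eta N(t)}$ for some $\eta>0$ and large $t$. Also $|F|\le2$ on the imaginary axis, and $F$ has order less than $2$. By the Phragm\'en--Lindel\"of theorem $F$ is bounded in both quadrants of the right half-plane. So $F=0$.

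If $\alpha\ge2$, take any $\theta_0<\pi/\alpha$. The functions (\ref{ut}) still satisfy (\ref{ub}). Since $H(\tan\theta_0)<c^*$, the argument of Lemma \ref{L2} applies after adding to $v_t$ the harmonic function
\[
(c-c^*)\,r^\alpha\,\frac{\sin(\alpha(\theta_0-\theta))}{\sin(\alpha\theta_0)} .
\]
It shows that the sum is at most $o(1)$. Recall that $b\ge0$, and let $\theta_0\uparrow\pi/\alpha$. We find that $u_t\to-\infty$ locally uniformly in the sector $0<\theta<\pi/\alpha$. The $u_t$ are subharmonic and locally bounded above. The mean value inequality along chains of discs therefore gives $u_t\to-\infty$ locally uniformly in $\Re z>0$. Hence $|F(z)|\le e^{-N(|z|)}$ for $|\arg z|\le\pi/3$ and $|z|$ large. The classical fact, applied to $F(z^{2/3})$, gives $F=0$.

In both cases $X$ and $Y$ have the same characteristic function.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
As in the last proof, it suffices to treat Case \ref{C1}. Let $\mathcal Y_t$ have the law $e^{tx}P(Y\in dx)/\Phi_Y(t)$. By (\ref{abel}) and (\ref{rem}), the moment generating function of $(\mathcal Y_t-\psi(t))/\sigma(t)$ converges to $e^{v^2/2}$ on $\R$. By Vitali's theorem it converges locally uniformly on $\mathbb C$. Hence $m_Y=\psi+o(\sigma)$ and $s_Y\sim\sigma$. Moreover, the characteristic function $\varphi_t$ of $(\mathcal Y_t-m_Y(t))/s_Y(t)$ satisfies, for each fixed $A\ge2$,
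\begin{equation}\label{small}
\log\varphi_t(v)=-\tfrac12v^2(1+o(1))\quad\text{uniformly for }|v|\le A .
\end{equation}

We have $m_Y(t)=\psi(u)$ with $u=t+o(1/\sigma(t))$. By (\ref{abel}), (\ref{tail}) and (\ref{D}), it follows that $R_1(t)=(1+o(1))R(m_Y(t))$. So Theorem \ref{T2} settles $n=1$.

Let $n\ge2$ and $\varepsilon\in(0,1)$. By Lemma \ref{L1} and Plancherel's theorem, $\hat p_t(v)/\sqrt{2\pi}$ converges to $e^{-v^2/2}$ uniformly and in $L^2$. On the set
\[
T_t:=\{v:A\le|v|\le(1-\varepsilon)\Lambda(t)s_Y(t)\},
\]
Lemmas \ref{L1} and \ref{L2} give $|\varphi_t(v)|\le(1+o(1))|\hat p_t(v\sigma/s_Y)|/\sqrt{2\pi}+O(t^{-k})$ for every $k$. So for large $t$ we have $|\varphi_t|\le\frac12$ on $T_t$, and
\begin{equation}\label{large}
\sqrt n\int_{T_t}|\varphi_t|^n\le\sqrt n\,2^{2-n}\int_{T_t}|\varphi_t|^2\le2\int_{|v|\ge A}e^{-v^2}dv+o(1).
\end{equation}
Let $Z_n$ be the sum of $n$ independent copies of $\mathcal Y_t-m_Y(t)$. Since $A$ is arbitrary, (\ref{small}) and (\ref{large}) show that for $\phi\in\mathcal B$, uniformly in $n\ge2$,
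\[
\sqrt{2\pi n}\,s_Y\Lambda\,\E[\phi(\Lambda Z_n)]
=\frac1{\sqrt{2\pi}}\int\hat\phi\Bigl(\frac v{\sqrt n\,s_Y\Lambda}\Bigr)\varphi_t\Bigl(\frac v{\sqrt n}\Bigr)^ndv\to\int\phi .
\]
Finally $R_n(t)=\sqrt{2\pi n}\,t\,s_Y(t)\,\E[e^{-tZ_n};Z_n>0]$. Apply (\ref{GV}) with $a=1/\lambda$ and let $\ell\downarrow2\pi$.
\end{proof}

\end{document}
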